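\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\widetilde{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Qf}{\bar{\Phi}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{Streaming over a Block Fading Channel with a Deadline: Transmitter State Information Removes the Coherence Time from the Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stream of bits is sent over an i.i.d.\ block fading Gaussian channel of fixed coherence length, and each bit is due $n$ channel uses after it arrives. The receiver knows the fading, the two ends share randomness, and there is no output feedback. The transmitter has a peak, an average or an energy harvesting power constraint. We show that if it knows the fading, even one block late, the back-off from the corresponding capacity $C$ is governed by $V=\E[1-(1+\mathrm{SNR})^{-2}]$. This constant involves neither the coherence length nor the variance of the harvested energy. We consider the time-averaged performance of codes that do not discard data, and count an error whenever any bit due so far is wrong. At rate $C-\beta\sqrt{V/n}$, $\beta>0$, the least equivocation of the bits due is asymptotic to $\sqrt{nV}\,\Psi(\beta)/(2\beta)$, where $\Psi$ is explicit. The least error probability is asymptotically between $c_0\Psi(\beta)$ and $\Psi(\beta)$, with $c_0>0$ independent of $\beta$. The moderate deviation constant is exactly $V$ throughout that regime. Without state information at the transmitter, and for back-offs much larger than $\sqrt{(\log n)/n}$, the constant is exactly the block coding dispersion, which grows linearly with the coherence length.
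\end{abstract}

\begin{IEEEkeywords}
Block fading, channel state information, streaming, channel dispersion, energy harvesting, moderate deviation.
\end{IEEEkeywords}

\section{Introduction}

When delay is unlimited, channel state information at the transmitter (CSIT) is worth the gain of water-filling over constant power \cite{gv}. Deekshith, Shenoy and Sharma \cite{dss} ask what it is worth under a delay requirement. They take the delay to be the length of a codeword, and study second order rates \cite{ppv} and moderate deviations \cite{aw} under peak, average and energy harvesting power constraints. With $s$ the received signal-to-noise ratio (SNR) in a coherence block of $n_c$ channel uses, their bounds are built on
\begin{equation}\label{VBF}
\E\left[1-\frac1{(1+s)^{2}}\right]+n_c\Var[\log(1+s)]+\Var\left[\frac{s}{1+s}\right]
\end{equation}
and on variants of it. At constant power, \eqref{VBF} is the dispersion without CSIT \cite{pv}. Its first term is less than one, while its second is proportional to $n_c$ and dominates on slowly varying channels. This suggests that CSIT does little to reduce the delay needed to approach capacity.

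However, voice, video and sensor data arrive continuously, and the requirement is a deadline for each bit. A block code is only one way to meet it, and it commits to a number of bits before the fading is seen. In this paper we optimize over codes of arbitrary structure. We find that CSIT then removes the last two terms of \eqref{VBF}, and that no code can reduce the first.

Coding with a fixed delay has been studied mostly on discrete memoryless channels. Pinsker \cite{pinsker} and Sahai \cite{sahai} bound the error exponent by giving the decoder the earlier bits and changing the channel law. Sahai also shows that output feedback can improve the exponent greatly. Lee, Tan and Khisti give achievable rates near capacity \cite{ltk1}. In \cite{ltk2} they prove a matching moderate deviation converse for output symmetric channels and back-offs $n^{-t}$, $t<1/3$. These two papers count errors message by message and have no converse in the central limit regime. For fading channels, \cite{kd} finds the diversity-multiplexing tradeoff of streaming. Adapting the rate to the fading through a buffer is standard in queueing models \cite{bg,wn}. Those models prescribe the service offered by the channel, as its instantaneous capacity or as the rate of a given block code \cite{qgv}. They do not determine the best tradeoff over all codes.

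Our contributions are the following. Each holds for fixed $n_c$ and under each of the three power constraints. The first two concern codes that do not discard data, with an error counted when any bit due so far is wrong.
\begin{itemize}
\item With current or one block old CSIT, we find the exact second order asymptotics of the least equivocation. We also determine the least error probability in that regime to within a constant factor.
\item With the same CSIT, we find the exact moderate deviation constant for all back-offs $\delta_n\to0$ with $n\delta_n^2\to\infty$.
\item When $n\delta_n^2/\log n\to\infty$, we show that this constant also governs the bit error probability, and we find the exact constant without CSIT. In this range, outdated CSIT divides the required delay by a factor that grows linearly in $n_c$, although it leaves the capacity unchanged.
\end{itemize}
The converse uses the decoder side information of \cite{pinsker,sahai}. Its new step is to run the code on periodic noise, which looks genuine within any one decoding window.

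Section \ref{sec:model} gives the model. Sections \ref{sec:so} and \ref{sec:md} state the second order and moderate deviation results. Section \ref{sec:num} evaluates the constants and Section \ref{sec:con} concludes. The proofs are in the appendices.

\section{Model and Notation}\label{sec:model}

\subsection{Channel Model}
Time consists of blocks of $n_c$ slots. In block $k\ge1$,
\[
Y_k=H_kX_k+Z_k\in\mathbb{C}^{n_c}.
\]
The noise vectors $Z_k$ are i.i.d.\ $\mathcal{CN}(0,I)$. The gains $H_k\in\mathbb C$ are i.i.d., independent of the noise and known to the receiver. We put $g_k=|H_k|^2$ and assume $0<\E[g_k]<\infty$. The power budget is $P>0$. The transmitter never sees the outputs. We distinguish three cases, and associate with each a power allocation $p_k$ and a level $\lambda$.
\begin{itemize}
\item \emph{Full CSIT.} $H_1,\dots,H_k$ are known at the start of block $k$. Here $p_k=(\lambda-1/g_k)^+$, with $\lambda$ chosen so that $\E[p_k]=P$.
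\item \emph{Outdated CSIT.} Only $H_1,\dots,H_{k-1}$ are known. Here $p_k=P$ and $1/\lambda=\E[g_k/(1+Pg_k)]$.
\item \emph{No CSIT.} No gain is known, and $p_k,\lambda$ are as for outdated CSIT.
\end{itemize}
Let $s_k=g_kp_k$, $\ell_k=s_k/(1+s_k)$ and $w_k=g_k/(1+s_k)$. Define
\begin{equation}\label{CV}
C=\E[\log(1+s_1)],\qquad V=\E\left[1-(1+s_1)^{-2}\right].
\end{equation}
In each case $C$ is the capacity, $p_k$ and $w_k$ are bounded, and $\E[\ell_k]=P/\lambda$. Moreover, every input satisfies
\begin{equation}\label{KKT}
\E\left[w_k(\|X_k\|^2-n_cp_k)\right]\le\left(\E\|X_k\|^2-n_cP\right)/\lambda .
\end{equation}
With full CSIT this holds because $w_k\le1/\lambda$, with equality when $p_k>0$. Otherwise it holds because $w_k$ is independent of $X_k$.

\subsection{Transmitter Model}
The data are independent fair bits arriving at $R$ nats per slot. The string $M_k$ of the first $a(k)=\lfloor kn_cR/\log2\rfloor$ bits is available at the start of block $k$. The input $X_k$ may depend on $M_k$, on the CSIT, and on randomness shared with the receiver. The deadline is $B$ blocks, or $n=Bn_c$ slots: at the end of block $k+B-1$ the receiver outputs an estimate $\hat M_k$ of $M_k$. The constraints of \cite{dss} take the following form for a stream.

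\subsubsection{Peak power (\textbf{PP})} Any $B$ consecutive blocks carry energy at most $nP$, almost surely.

\subsubsection{Average power (\textbf{AP})} $\limsup_{t\to\infty}(tn_c)^{-1}\sum_{k\le t}\E\|X_k\|^2\le P$.

\subsubsection{Energy harvesting (\textbf{EH})} The energies harvested in the slots are i.i.d., nonnegative, of mean $P$, and independent of the bits, the channel and the shared randomness. Only the transmitter observes them, causally. Its battery is unbounded and initially empty, so the energy spent up to any slot cannot exceed the energy harvested up to that slot.

Both \textbf{PP} and \textbf{EH} imply \textbf{AP}.

Let $e_k=\Pb[\hat M_k\ne M_k]$, the error criterion of anytime coding \cite{sm}. Let $\mathsf H_k$ be the conditional entropy of $M_k$ given everything the receiver has at the end of block $k+B-1$. The \emph{error probability} and the \emph{equivocation} of a code are
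\[
p_e=\limsup_{t\to\infty}\frac1t\sum_{k\le t}e_k,\qquad \mathsf H=\limsup_{t\to\infty}\frac1t\sum_{k\le t}\mathsf H_k .
\]
A code is \emph{lossless} if $\mathsf H_k=o(k)$. Thus bits may be late, but a positive fraction of the stream may not be discarded. Some such condition is needed under \textbf{AP}. Otherwise the transmitter can shut down forever with a small probability and raise its power on the remaining event, as in \cite{ycdp}.

\emph{Goal}: Let $p_e^*(n,R)$ and $\mathsf H^*(n,R)$ be the infima of $p_e$ and $\mathsf H$ over lossless codes. Let $p_b$ be the upper limit of the average error probability of individual bits, each judged at its own deadline. Let $p_b^*(n,R)$ be its infimum over \emph{all} codes. We seek these quantities as $B\to\infty$ and $R\to C$, with the channel and $P$ fixed.

Logarithms are natural, $\Var$ denotes variance, and $x^\pm=\max(\pm x,0)$. A standard normal variable $\xi$ has density $\phi$ and upper tail $\Qf$. The letter $K$ denotes positive constants that may change from line to line. For a block with gain $H$, input $x$ and noise $Z$, the log likelihood ratio of the channel against the output law $\mathcal{CN}(0,(1+s)I)$ is $c+N$, where
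\begin{equation}\label{dec}
c=n_c\log(1+s)+\frac{|H|^2\|x\|^2-n_cs}{1+s},\qquad
N=\frac{s(n_c-\|Z\|^2)+2\,\mathrm{Re}(Z^\dagger Hx)}{1+s}.
\end{equation}
The term $c$ does not involve the noise. Given $H$ and $x$, the term $N$ has mean zero and variance $(n_cs^2+2|H|^2\|x\|^2)/(1+s)^2$.

\section{Second Order Bounds}\label{sec:so}
For $\beta>0$ define
\begin{equation}\label{Psi}
\Psi(\beta)=2\,\E\left[\left((\xi-\beta)^+\right)^2\right]=2\left[(1+\beta^2)\Qf(\beta)-\beta\phi(\beta)\right].
\end{equation}
This function decreases from $1$ to $0$, and $\Psi(\beta)\le4\Qf(\beta)/\beta^2$.

\begin{thm}\label{th1}
Assume full or outdated CSIT and any one of \textbf{PP}, \textbf{AP} and \textbf{EH}. There is $c_0>0$, depending only on the channel and $P$, such that for every $\beta>0$ the rates $R_n=C-\beta\sqrt{V/n}$ satisfy
\begin{equation}\label{eqv}
\lim_{n\to\infty}\frac{\mathsf H^*(n,R_n)}{\sqrt{nV}}=\frac{\Psi(\beta)}{2\beta}
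\end{equation}
and
\begin{equation}\label{err}
c_0\Psi(\beta)\le\liminf_{n\to\infty}p_e^*(n,R_n)\le\limsup_{n\to\infty}p_e^*(n,R_n)\le\Psi(\beta).
\end{equation}
\end{thm}
\begin{proof}
Appendix \ref{appA} proves achievability and Appendix \ref{appB} the converse.
\end{proof}

\subsection{Discussion of results}
The lower bound in \eqref{err} is proved for all rates at least $R_n$. Hence, for $0<\epsilon<c_0$, the supremum $R^*(n,\epsilon)$ of the rates with $p_e^*\le\epsilon$ obeys
\[
C-\sqrt{\frac Vn}\,\Psi^{-1}(\epsilon)-o(n^{-1/2})\le R^*(n,\epsilon)\le C-\sqrt{\frac Vn}\,\Psi^{-1}(\epsilon/c_0)+o(n^{-1/2}).
\]
Since $\Psi(\beta+t)\le e^{-\beta t}\Psi(\beta)$ for $t\ge0$, the two coefficients differ by $O(1/\sqrt{\log(1/\epsilon)})$ as $\epsilon\to0$. We do not claim that $c_0=1$.

The decomposition \eqref{dec} explains the constant $V$. Once the transmitter has seen the gain of a block, it knows $c$. It can then release slightly fewer than $c$ new nats into a tree code and keep the rest in a buffer. Fluctuations of order $\sqrt n$ nats in the buffer cost only about $\sqrt n$ slots of delay. The term $N$ is hidden from the transmitter and must be covered by a rate margin.

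The law $\Psi$ replaces the Gaussian tail of block coding because the decoder may succeed at any time before the deadline. It is the probability that a stationary reflected Brownian motion with drift $-\beta$ avoids zero for one unit of time. The link between tree code delays and busy periods appears in \cite[Section I]{sahai}.

The converse for full CSIT also allows noncausal CSIT and a receiver that knows the harvests. Constant gains are allowed, so the theorem includes the channel without fading.

\section{Moderate Deviation Constants}\label{sec:md}
For a transmitter without CSIT, so that $s_1=Pg_1$, let $V_0$ be the quantity in \eqref{VBF}:
\[
V_0=V+n_c\Var[\log(1+s_1)]+\Var[\ell_1].
\]

\begin{thm}\label{th2}
Assume any one of \textbf{PP}, \textbf{AP} and \textbf{EH}. Let $\delta_n>0$, $\delta_n\to0$ and $n\delta_n^2\to\infty$.
\begin{enumerate}
\item With full or outdated CSIT,
\begin{equation}\label{md}
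\lim_{n\to\infty}\frac{\log p_e^*(n,C-\delta_n)}{n\delta_n^2}=-\frac1{2V}.
\end{equation}
If $n\delta_n^2/\log n\to\infty$, the same limit holds for $p_b^*$.
\item With no CSIT and $n\delta_n^2/\log n\to\infty$, the limit in \eqref{md} is $-1/(2V_0)$, for both $p_e^*$ and $p_b^*$.
\end{enumerate}
\end{thm}
\begin{proof}
Part 1 is proved in Appendices \ref{appA} and \ref{appB}, and part 2 in Appendix \ref{appC}.
\end{proof}

\subsection{Discussion of results}
To leading order, a back-off $\delta$ and an error probability $\epsilon$ require a deadline of $2V\delta^{-2}\log(1/\epsilon)$ slots with CSIT. In the range of part 2 they require $2V_0\delta^{-2}\log(1/\epsilon)$ slots without it. Thus CSIT has two separate uses. Knowledge of the current gain raises $C$, and knowledge of past gains removes the fading terms from the dispersion. The harvests enter only through their mean, because the criteria are time averages and the battery is unbounded.

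\section{Numerical Examples}\label{sec:num}
Take Rayleigh fading and let $P$ grow. The water-filling gain tends to zero, so capacity assigns almost no value to CSIT. On the other hand, $V\to1$ and $V_0\to1+n_c\pi^2/6$. The limiting delay ratio $V_0/V$ is $17.4$ for $n_c=10$ and $33.9$ for $n_c=20$, the coherence lengths used in \cite{dss}. For $n_c=168$ it is $277$. These are ratios of asymptotic constants. Our remainder terms depend on $n_c$, and we have not estimated them at practical deadlines.

The following values compare $\Psi$ with the Gaussian tail.
\[
\begin{array}{c|cccc}
\beta&1&2&3&4\\\hline
\Psi(\beta)&0.151&1.15\times10^{-2}&4.07\times10^{-4}&6.18\times10^{-6}\\
\Qf(\beta)&0.159&2.28\times10^{-2}&1.35\times10^{-3}&3.17\times10^{-5}
\end{array}
\]

\section{Conclusion}\label{sec:con}
For a stream with a long deadline over an i.i.d.\ block fading channel, CSIT reduces the dispersion to the part caused by the noise. This holds under peak, average and energy harvesting constraints, and even when the CSIT is one block old. The exact limit of the error probability in \eqref{err} remains open, as does the regime in which the coherence length grows with the deadline.

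\appendices

\section{Achievability with CSIT}\label{appA}
Let $R=C-\delta$, where $\delta\to0$ and $n\delta^2$ is bounded away from zero. Fix $\eta\in(0,1/8)$. In this appendix $K$ may depend on $\eta$ and on that lower bound. Call a quantity \emph{negligible} if it is at most $n^K\exp(-n\delta^{1.9}/K)$ for large $n$, uniformly in the time index. We have $n\delta^{1.9}\ge n^{0.05}/K$ and $n\delta^{1.9}/(n\delta^2)\to\infty$, so negligible terms affect neither theorem. Put
\[
A=\delta^{-0.05},\quad \gamma=\delta^{0.6},\quad b=\delta^{-0.8},\quad P'=P(1-\delta^{1.1}),\quad m=\lceil 2b/(n_cP')\rceil .
\]

\subsubsection{Codebook generation}
We use a random tree code. For every $k$ and every binary string $\nu$, draw $U(k,\nu)$ independently from $\mathcal{CN}(0,I)$ conditioned on $\|U\|^2\le A$. The conditioning event has probability $1-O(\delta^{10})$, and conditioning changes each fixed moment by $O(\delta^{10})$. In block $k$ the encoder uses the string $\nu_k$ of the first $\hat a_k$ bits, and sends
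\[
X_k=\sqrt{\kappa_kp_k}\,U_k,\qquad U_k=U(k,\nu_k).
\]
The numbers $\kappa_k$ and $\hat a_k$ are defined next and depend only on earlier blocks. Hence the $U_k$ are i.i.d.\ and independent of the gains and the noise.

\subsubsection{Power control}
We use a two-level drift rule of the kind in \cite{bg}. Keep a balance $S_k$, with $S_0=0$. In an \emph{active} block, let $\kappa_k=(1-\gamma)P'/P$ if $S_{k-1}>0$ and $\kappa_k=(1+\gamma)P'/P$ otherwise, and set
\[
S_k=S_{k-1}+\|X_k\|^2-n_cP'.
\]
If an active block ends with $|S_k|>b$, it \emph{triggers} $m$ \emph{silent} blocks. In these $\kappa=0$, and the balance returns to zero in equal steps. All other blocks are active.

For large $n$, we always have $|S_k|\le2b$ and $\|X_k\|^2-n_cP'\le S_k-S_{k-1}$. So any $t$ consecutive blocks use energy at most
\begin{equation}\label{bucket}
tn_cP'+4b .
\end{equation}
Since $b=o(n\delta^{1.1})$, the code satisfies \textbf{PP}, and hence \textbf{AP}.

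\subsubsection{Rate control}
Let $\imath_k=c_k+N_k$ be the log likelihood ratio \eqref{dec} with $s=\kappa_ks_k$. Then
\[
c_k=n_c\log(1+\kappa_ks_k)+\frac{\kappa_ks_k}{1+\kappa_ks_k}\left(\|U_k\|^2-n_c\right)\ge0 .
\]
The transmitter knows $c_k$ at the start of block $k+1$, even with outdated CSIT. With $\theta=1-(1-\eta)\delta/C$ and $\Gamma_0=0$, put
\[
\Gamma_k=\min\{kn_cR,\ \Gamma_{k-1}+\theta c_{k-1}\},\qquad \hat a_k=\lfloor\Gamma_k/\log2\rfloor\le a(k),
\]
where $c_{k-1}$ is read as zero for $k=1$.

We show that the backlog $\Pi_t=tn_cR-\Gamma_t$ is small. Let $x_k=c_k-n_cC-(S_k-S_{k-1})/\lambda$. The map $\kappa\mapsto\E\log(1+\kappa s_1)$ has derivative $\E[\ell_1]=P/\lambda$ at $1$ and a bounded second derivative near $1$. So in an active block the mean of $x_k$ given the past is $O(\gamma^2+\delta^{1.1})=o(\delta)$. Since $\E[g_1]<\infty$, both $c_k$ and $x_k$ are $K$-bounded in the sense of Lemma \ref{L1} below.

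Now $\Pi_t=(\Pi_{t-1}+n_cR-\theta c_{t-1})^+$ and $\theta C-R=\eta\delta$. Therefore
\[
\Pi_t\le Kb+\max_{0\le l<t}\ \sum_{k=t-l}^{t-1}(-\theta x_k-\eta\delta n_c).
\]
Applying Lemma \ref{L1} with $\rho=\theta\delta^{1.5}$ and summing over $l$ gives $\E\exp(\delta^{1.5}\Pi_t)\le K\delta^{-2.5}$.

For the decision on $M_k$, let $t_0=k+\lceil\eta B\rceil$ and $t_1=k+B-1$. If $\hat a_{t_0}<a(k)$, then $\Pi_{t_0}>\eta nR$. It follows that
\begin{equation}\label{queue}
\E\left[(a(k)-\hat a_{t_0})^+\right]\ \text{is negligible.}
\end{equation}

\subsubsection{Decoding}
The receiver can run the encoder on any hypothesized bit sequence. The resulting strings form a tree, in which the children of a node are all its extensions to a length determined by that node. Give a node $\nu'$ at depth $t$ the weight
\[
\Omega(\nu')=2^{-|\nu'|}\exp\Big(\sum_{l\le t}\imath_l(\nu')\Big),
\]
where $\imath_l(\nu')$ is computed from $Y_l$ with the input and the factor $\kappa_l$ of that path.

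Condition on the bits, the gains, the noise and the codewords of the true path. The other codewords remain independent. Averaging $\exp(\imath_l(\nu'))$ over one of them gives at most $1+\delta^9$, since the average is exactly one without truncation. Also, the factors $2^{-|\nu'|}$ of the children of a node add up to that of the node. Let $\mathcal N_{i,t}$ be the set of nodes at depth $t$ that first leave the true path at depth $i$. Induction on $t$ bounds the conditional mean of their total weight by
\begin{equation}\label{wrong}
(1+\delta^9)^{t-i+1}\,\Omega(\nu_{i-1}).
\end{equation}

The decoder looks for a path $(\nu'_l)$ ending at a depth $t\in I=[t_0+\lceil\eta B\rceil,t_1]$ such that
\begin{equation}\label{test}
\Omega(\nu_t')\ge\Omega(\nu'_{i-1})\,e^{\eta\delta n_c(t-i+1)/2}\quad\text{for all }1\le i\le t_0 .
\end{equation}
It reads $\hat M_k$ from any such path. By \eqref{wrong}, Markov's inequality and a sum over $i$ and $t$, the probability that a path leaving the true one at a depth $i\le t_0$ passes \eqref{test} is negligible. By \eqref{queue}, any other passing path gives the correct $M_k$, except with negligible probability.

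\subsubsection{Analysis of the true path}
Let $N_l^0$ be the value that $N_l$ would take with $\kappa_l=1$ and the same $H_l,U_l,Z_l$. These variables are i.i.d.\ and $K$-bounded, with mean zero and variance $n_cV+o(1)$. Put
\[
d=(1-4\eta)\delta,\qquad T_t=\sum_{l\le t}(N_l^0+n_cd),\qquad x_l'=N_l-N_l^0+(1-\theta)(c_l-n_cC).
\]
The coefficients $\kappa s/(1+\kappa s)$ and $\sqrt{\kappa s}/(1+\kappa s)$ are Lipschitz in $\kappa$ near $1$, uniformly in $s$. So in active blocks $x_l'$ is $K\gamma$-bounded and has conditional mean $o(\delta)$. In silent blocks it is $K$-bounded. Define
\[
F_t=\max_{1\le i\le t}\Big[1+c_{i-1}-\sum_{l=i}^t(x'_l+\eta\delta n_c)\Big]^+ .
\]
The Cauchy--Schwarz inequality, Lemma \ref{L1} with $\rho=2\delta^{0.9}$, and a sum over $i$ give
\begin{equation}\label{F}
\E\exp(\delta^{0.9}F_t)\le K\delta^{-2}.
\end{equation}
The rate control ensures $(\hat a_t-\hat a_{i-1})\log2\le1+c_{i-1}+\theta\sum_{l=i}^tc_l$. Also $\imath_l-\theta c_l=N_l^0+(1-\eta)\delta n_c+x_l'$. Hence
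\begin{equation}\label{true}
\log\frac{\Omega(\nu_{i-1})}{\Omega(\nu_t)}\le T_{i-1}-T_t+F_t-2\eta\delta n_c(t-i+1).
\end{equation}
We use only half of the last term here, and keep the other half for \textbf{EH}.

Let $G_k=\max_{0\le i<t_0}T_i-\max_{t\in I}T_t$. The true path passes \eqref{test} if $G_k\le0$ and $\max_{t\in I}F_t\le\eta^2n\delta/2$. By \eqref{F},
\begin{equation}\label{ek}
e_k\le\Pb[G_k>0]+\text{a negligible term}.
\end{equation}

To bound $\mathsf H_k$, let the receiver pick $t$ uniformly in $[t_0,t_1]$, pick a node at depth $t$ with probability proportional to its weight, and extend it by fair bits. This defines a distribution for $M_k$ whose expected logarithmic loss is at least $\mathsf H_k$. Consider the $t$ that maximizes $T_t$ on $[t_0,t_1]$. For it, $T_{i-1}-T_t\le G_k^+$ for all $i\le t$. By \eqref{wrong} and \eqref{true}, the total weight at depth $t$ divided by $\Omega(\nu_t)$ has conditional mean at most $K\delta^{-1}\exp(G_k^++F_t)$. Jensen's inequality, \eqref{queue} and \eqref{F} now give
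\begin{equation}\label{Hk}
\mathsf H_k\le\E[G_k^+]+K\delta^{-0.9}\log n .
\end{equation}

\subsubsection{The final bounds}
For $\rho=d/V$ we have $\E e^{-\rho T_1}=\exp(-(1+o(1))n_cd^2/(2V))$. Thus $e^{-\rho T_l}$ is a supermartingale, and its maximal inequality gives
\begin{equation}\label{ville}
\Pb\Big[\inf_{l\ge l_0}T_l\le0\Big]\le e^{-(1+o(1))l_0n_cd^2/(2V)},\qquad
\Pb\Big[\sup_{l\ge0}(-T_l)\ge y\Big]\le e^{-yd/V}.
\end{equation}
Apply the first bound to the walk read backwards from $t_1$, with $l_0=B-\lceil\eta B\rceil$. With \eqref{ek}, and then $\eta\to0$, this proves achievability in \eqref{md}. The same follows for $p_b$, because $p_b\le Kp_e$. The second bound shows that \eqref{Hk} is bounded in $k$, so the code is lossless.

Now let $\delta=\beta\sqrt{V/n}$ and $\beta'=(1-4\eta)\beta$. Subtract $T_{t_0-1}$ from both maxima in $G_k$. They become independent, and the first is stochastically at most $\sup_l(-T_l)$. By Donsker's theorem and \eqref{ville}, this supremum divided by $\sqrt{nV}$ converges in law to an exponential variable of rate $2\beta'$. The second maximum, scaled likewise, converges to $\max_{\eta\le u\le1-\eta}(\beta'u+\mathcal W_u)$, where $\mathcal W$ is a Brownian motion. The positive part of the difference is uniformly integrable by \eqref{ville}.

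Let $\eta\to0$, and put $\mathcal M=\max_{0\le u\le1}(\beta u+\mathcal W_u)$. The limiting bounds on $e_k$ and $\mathsf H_k/\sqrt{nV}$ become $\E e^{-2\beta\mathcal M}$ and $\E e^{-2\beta\mathcal M}/(2\beta)$. Since $\Pb[\mathcal M>y]=\Qf(y-\beta)+e^{2\beta y}\Qf(y+\beta)$,
\[
\E e^{-2\beta\mathcal M}=1-\big(1-2\Qf(\beta)\big)-2\beta\big(\phi(\beta)-\beta\Qf(\beta)\big)=\Psi(\beta).
\]
This proves achievability in Theorem \ref{th1} under \textbf{PP} and \textbf{AP}.

\subsubsection{Energy harvesting}
Use the same code in best-effort fashion \cite{ou}. Send zeros if the battery at the start of a block cannot pay for it, and update the encoder as if the block had been sent. By \eqref{bucket}, block $l$ is skipped only if the first $l-1$ blocks harvest less than $ln_cP'+4b$. The harvests are nonnegative with mean $P>P'$, so these events have summable probabilities by the Chernoff bound. They are independent of the channel.

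Let $\iota_l$ be the absolute change that skipping causes in $\imath_l$ on the true path. It is at most $KA(1+g_l)(1+\|Z_l\|^2)$ in a skipped block. Hence $\sum_l\iota_l$ is integrable and almost surely has finitely many nonzero terms. It follows that
\[
F_t'=\max_{i\le t}\Big[\sum_{l=i}^t(\iota_l-\eta\delta n_c)\Big]^+
\]
is eventually zero and tends to zero in mean. The bound \eqref{wrong} is unchanged after also conditioning on the harvests. The bound \eqref{true} holds with $F_t+F_t'$ in place of $F_t$ and $\eta$ in place of $2\eta$. So \eqref{ek} and \eqref{Hk} change only by terms that vanish as $k\to\infty$. \qed

\medskip
For a variable $x_k$ determined by the true path and the channel up to block $k$, say that $x_k$ is \emph{$a$-bounded} if the mean of $e^{|x_k|/a}$ given the earlier blocks is at most $2$.

\begin{lem}\label{L1}
Let $x_k$ be $K$-bounded in silent blocks. In active blocks let it be $a$-bounded, with $a\le K$, and have conditional mean $o(\delta)$ uniformly. If $0<\rho=O(\delta^{0.9})$ and $\rho a^2=o(\delta)$, then over any $t$ consecutive blocks
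\[
\E\exp\Big(-\rho\sum x_k\Big)\le2\exp\big(t\rho\,o(\delta)\big).
\]
\end{lem}
\begin{proof}
Suppose block $k$ is a trigger. Look back to the last time the balance was zero or had the opposite sign. Apart from the first step after that time, a single value of $\kappa$ was used. So one of two random walks, read backwards from $k$, has moved $b/2$ against its drift, using only blocks after the previous trigger. The increments of these walks are
\[
(1\pm\gamma)(P'/P)\,p_l\|U_l\|^2-n_cP'.
\]
They are i.i.d., bounded by $KA$, and have mean of magnitude at least $\gamma/K$. By Hoeffding's lemma and the maximal inequality, the event has probability at most
\[
\zeta=2\exp(-\gamma b/(KA^2))=2\exp(-\delta^{-0.1}/K).
\]

Triggers at $j$ given times imply $j$ such events on disjoint sets of blocks, and so have probability at most $\zeta^j$. The number $J$ of triggers in $t$ blocks therefore satisfies $\E e^J\le(1+(e-1)\zeta)^t$. The number $\Sigma$ of silent blocks is at most $m(J+1)$. Since $\rho m\to0$, Jensen's inequality gives
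\[
\E e^{K\rho\Sigma}\le\exp\big(K\rho m(1+2\zeta t)\big)\le2\exp(t\rho\,o(\delta)).
\]
The conditional mean of $e^{-2\rho x_k}$ is at most $\exp(\rho\,o(\delta)+K\rho^2a^2)$ in an active block, and at most $e^{K\rho}$ in a silent one. Thus $\E\exp(-2\rho\sum x_k-K\rho\Sigma)\le\exp(t\rho\,o(\delta))$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\section{Converse with CSIT}\label{appB}
Consider codes that satisfy \textbf{AP} and have rate $R\ge C-\delta$, where $\delta\to0$. They are lossless except in the paragraph on bit errors. In this appendix $K$ depends only on the channel and $P$.

Let $\sigma$ consist of all gains, all harvests and the shared randomness, and give $\sigma$ to the receiver. Let $\omega$ consist of $\sigma$ and all bits. There is no output feedback, so $\omega$ determines every input and is independent of the noise. We write $\av{x_j}$ for a fixed Banach limit of the bounded averages $J^{-1}\sum_{j\le J}x_j$. It is linear and lies between their lower and upper limits. It is always taken before $n\to\infty$.

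\subsubsection{Choice of auxiliary channel}
Under the density $q$, the outputs are independent given $\sigma$, with $Y_k\sim\mathcal{CN}(0,(1+s_k)I)$. By \eqref{KKT}, \eqref{dec} and \textbf{AP}, the expected log likelihood ratio of the first $t$ blocks is at most $tn_cC+o(t)$. Subtracting the mutual information between the bits and these outputs, given $\sigma$, leaves the divergence $\mathsf D_t$ of their law from $q$, given $\sigma$. For a lossless code the mutual information is $tn_cR-o(t)$. Hence $R\le C$ and
\begin{equation}\label{div}
\mathsf D_t\le tn_c\delta+o(t).
\end{equation}

\subsubsection{A local identity}
Group the blocks into \emph{segments} of $h$ blocks, or $L=hn_c$ slots, and fix an integer $r\ge3$. Let $\mathbf Y_j$ be the output of segment $j$, and $\mathbf Y^j$ the output up to its end. The string $m_j=M_{jh}$ and $\sigma$ determine the inputs up to that time. Let $b_j$ be the entropy of the bits in $m_j$ that are not in $m_{j-1}$.

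Let $W_j$ and $q_j$ be the channel density and the auxiliary density evaluated at $\mathbf Y_j$. Put
\[
\imath_j=\log(W_j/q_j),\qquad N_j=\imath_j-\E[\imath_j|\omega],\qquad v_j=\Var[N_j|\omega].
\]
Then $\av{\E\imath_j-b_j}\le L\delta$ and $\av{\E v_j}\le KL$. With $j'=j+r-1$, and with $\sigma$ in every conditioning, define
\begin{gather*}
u_j=-\log\Pb[m_j|\mathbf Y^{j'}],\quad
\tilde u_j=-\log\Pb[m_j|m_{j-1},\mathbf Y^{j'}],\quad
\tau_j=-\log\Pb[m_{j'}|m_j,\mathbf Y^{j'}],\\
\Delta_j=\log\frac{p(\mathbf Y_{j'}|\mathbf Y^{j'-1})}{q_{j'}},\qquad
\chi_j=\log\frac{p(\mathbf Y_{j'}|m_{j-1},\mathbf Y^{j'-1})}{q_{j'}} .
\end{gather*}
Here the posteriors are evaluated at the true strings. We have $0\le\tilde u_j\le u_j$, $\tau_j\ge0$, $\E\tau_j\le rLC+1$ and $\E e^{-\Delta_j}=\E e^{-\chi_j}=1$.

Let $f_j^t$ be the density of $(\mathbf Y_{j+1},\dots,\mathbf Y_t)$ given $(m_j,\sigma)$, and let
\[
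A_j=\log\frac{W_jf_j^{j'}}{f_{j-1}^{j'-1}q_{j'}}-b_j .
\]
Given $(m_j,\sigma)$, the vector $\mathbf Y^j$ is independent of later bits and outputs. Bayes' rule therefore gives
\begin{equation}\label{bayes}
\tilde u_j=b_j-\log\frac{W_jf_j^{j'}}{f_{j-1}^{j'}},\qquad
\chi_j=\log\frac{f_{j-1}^{j'}}{f_{j-1}^{j'-1}q_{j'}},\qquad
\tau_j=\log f_j^{j'}+\sum_{i=j+1}^{j'}(b_i-\log W_i),
\end{equation}
and also
\begin{equation}\label{id}
A_j=\chi_j-\tilde u_j=\imath_{j'}-b_{j'}+\tau_j-\tau_{j-1}=\Delta_j-u_j+u_{j-1}.
\end{equation}
By \eqref{bayes}, each of $\tilde u_j,\chi_j,\tau_j,\tau_{j-1}$ and $\imath_{j'}$ is a function of $\omega$ and of the noise in the $r$ segments $j,\dots,j'$ alone.

\subsubsection{Periodic noise}
We now change the joint law of the noise, in the spirit of the cyclic arguments used for random walks \cite{spitzer} and sliding window processes \cite{af}. Let $\xi_1,\dots,\xi_r$ be independent standard normal variables, independent of $\omega$, and extend them by $\xi_{j+r}=\xi_j$. Given $\omega$, set $N_j$ equal to the quantile of its true conditional law at level $1-\Qf(\xi_j)$. Then draw the noise of segment $j$ from its true law given $(\omega,N_j)$, independently for different $j$.

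Given $\omega$, any $r$ consecutive segments have exactly their true joint law. So the local variables listed above keep their laws, and the first two equalities in \eqref{id} still hold. However, one unfavorable value of $(\xi_1,\dots,\xi_r)$ now affects the whole stream.

Let $\mathcal A$ be an event determined by the $\xi_i$, let $\alpha=\Pb[\mathcal A]$, and let $\Et$ denote expectation given $\mathcal A$ in this construction. We keep $r$ fixed, take $L$ of order $n$, and use one of the following choices of $\mathcal A$ and of an associated number $\mu$:
\begin{align}
\mathcal A&=\Big\{\sum_{i\le r}\xi_i\le-x\sqrt r\Big\},&\mu&=\sqrt{LV/r}\;\E[\xi\,|\,\xi\ge x],&&x>0\text{ fixed};\label{A1}\\
\mathcal A&=\Big\{\max_{i\le r}\xi_i\le-x/\sqrt r\Big\},&\mu&=\sqrt{LV/r}\;x,&&x\to\infty,\ x=o(\sqrt n).\label{A2}
\end{align}
By Lemma \ref{L2} below, $\av{\Et N_j}\le-(1-o(1))\mu$. By Jensen's inequality,
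\begin{equation}\label{chi}
\Et[\chi_j^-]\le\log\Et[1+e^{-\chi_j}]\le\log(2/\alpha).
\end{equation}
Apply $\av{\Et\,\cdot\,}$ to the second equality in \eqref{id}. The terms $\tau_j$ telescope, and the law of $\omega$ is unchanged. Since $\E\tilde u_j\ge\alpha\,\Et\tilde u_j$, we obtain
\begin{equation}\label{basic}
\av{\E\tilde u_j}\ge\alpha\big[(1-o(1))\mu-L\delta-\log(2/\alpha)\big].
\end{equation}

\subsubsection{Lower bound on the equivocation}
Let $\delta=\beta\sqrt{V/n}$. Fix positive integers $r_0$ and $r_1\ge r_0+2$, and take $h=\lceil B/r_0\rceil$. For $jh\le k<(j+1)h$, the string $M_k$ contains $m_j$ and is due by the end of segment $j+r_0+1$. The chain rule gives
\[
\mathsf H_k\ge\sum_{i=1}^jH\big(m_i\,\big|\,m_{i-1},\mathbf Y^{j+r_0+1},\sigma\big).
\]
The $i$th term is $\E\tilde u_i$ for the window length $r=j+r_0+2-i$. Keep the terms with $r\le r_1$ and average over $j$. For each $r$, apply \eqref{basic} with \eqref{A1} and $x=\beta\sqrt{r/r_0}$. Since $L\delta\sim x\sqrt{LV/r}$,
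\[
\liminf_{n\to\infty}\frac{\mathsf H}{\sqrt{nV}}\ge\sum_{r=r_0+2}^{r_1}\frac{\E\big[(\xi-\beta\sqrt{r/r_0})^+\big]}{\sqrt{rr_0}} .
\]
Let $r_1\to\infty$ and then $r_0\to\infty$. The right side tends to
\[
\int_1^\infty\frac{\E[(\xi-\beta\sqrt t)^+]}{\sqrt t}\,dt=\frac2\beta\int_\beta^\infty\E[(\xi-y)^+]\,dy=\frac{\Psi(\beta)}{2\beta}.
\]
This completes the proof of \eqref{eqv}.

\subsubsection{From equivocation to error probability}
From now on $r\ge4$ and $h=\lceil B/(r-2)\rceil$, so $n\le rL\le4n$ for large $n$. Suppose that $p_e\le\epsilon\le\alpha$ and that $x_\epsilon=\Qf^{-1}(\epsilon^{1/4})\ge1$.

Let $\pi_j=\Pb[u_j>\log2\,|\,\omega]$. The probability that the true message has posterior below $1/2$ is at most twice the error probability of any decoder. Hence $\E\pi_j\le2e_k$ for $jh\le k<(j+1)h$, and $\av{\E\pi_j}\le2\epsilon$. Let $\mathbf 1_j$ be the indicator of $\{\max(\pi_{j-1},\pi_j)\le\epsilon^{1/4}\}$. It is a function of $\omega$, and $\av{\E[1-\mathbf 1_j]}\le4\epsilon^{3/4}$.

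Let a bar denote subtraction of the true conditional mean given $\omega$. By \eqref{id}, $\bar A_j=N_{j'}+\bar\tau_j-\bar\tau_{j-1}$. Telescoping gives
\begin{equation}\label{split}
-\av{\Et[\mathbf 1_jN_{j'}]}=-\av{\Et[\mathbf 1_j\bar A_j]}-\av{\Et[(1-\mathbf 1_j)(\bar\tau_j-\bar\tau_{j-1})]}.
\end{equation}
By Lemma \ref{L2}, the left side is at least $(1-4\epsilon^{3/4}-o(1))\mu$. By Lemma \ref{L3} and the Cauchy--Schwarz inequality, $|\Et[\bar\tau_j|\omega]|\le K\sqrt{n/\alpha}$. So the last term of \eqref{split} contributes at most $K\epsilon^{1/4}\sqrt n$. For the remaining term, use
\begin{equation}\label{Abar}
-\bar A_j\le\E[A_j|\omega]+\chi_j^-+\log2+(\tilde u_j-\log2)^+ .
\end{equation}
Lemma \ref{L3} gives
\[
\av{\Et[\mathbf 1_j(\tilde u_j-\log2)^+]}\le\frac K\alpha\Big(\frac{\epsilon\sqrt n}{x_\epsilon}+e^{-n/2}\Big).
\]

It remains to bound $\E[A_j|\omega]$, which refers to the true noise law. On $\{u_{j-1}\le\log2\}$, the last expression in \eqref{id} gives $A_j\le\Delta_j^++\log2$. Integrating over this event, and applying the Cauchy--Schwarz inequality to $\bar A_j$ on its complement, we get
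\[
(1-\pi_{j-1})\,\E[A_j|\omega]\le\E[\Delta_j^+|\omega]+\log2+\sqrt{\pi_{j-1}\Var[A_j|\omega]} .
\]
By \eqref{div}, $\av{\E\Delta_j}\le L\delta$. Also $\E\Delta_j^-\le1$, and $\av{\E\,\Var[A_j|\omega]}\le Kn$ by Lemma \ref{L3}. Substituting these bounds and \eqref{chi} into \eqref{Abar} and \eqref{split} yields
\begin{equation}\label{main}
(1-4\epsilon^{3/4}-o(1))\mu\le\frac{L\delta}{1-\epsilon^{1/4}}+K\sqrt n\Big(\epsilon^{1/8}+\frac{\epsilon}{\alpha x_\epsilon}\Big)+K\log\frac2\alpha+\frac{Ke^{-n/2}}\alpha .
\end{equation}

\subsubsection{The final bounds}
\emph{Second order.} Let $\delta=\beta\sqrt{V/n}$. Use \eqref{A1} with $r=\lceil\beta^2\rceil$ and $x=\beta+4/\beta$. Suppose that $p_e\le\epsilon=c\,\Qf(\beta)/\beta^2$ for infinitely many $n$, where $0<c\le1$. For $\beta$ at least some $\beta_0$ that does not depend on $c$, we have $\alpha=\Qf(x)\ge\Qf(\beta)/K\ge\epsilon$ and $x_\epsilon\ge\beta/3$. Divide \eqref{main} by $L\sqrt{V/n}$ and let $n\to\infty$:
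\[
(1-4\epsilon^{3/4})\,x\sqrt{1-2/r}\le\frac\beta{1-\epsilon^{1/4}}+K\beta^2\Big(\epsilon^{1/8}+\frac c{\beta^3}\Big).
\]
Here $x\sqrt{1-2/r}\ge\beta+2/\beta-8/\beta^3$ and $\epsilon\le e^{-\beta^2/2}$. After increasing $\beta_0$, this gives $1/\beta\le Kc/\beta$, which is false for small $c$. Thus $\liminf p_e\ge c\,\Qf(\beta)/\beta^2\ge c\,\Psi(\beta)/4$ for $\beta\ge\beta_0$. We assumed only $R\ge C-\delta$, so the bound for $\beta_0$ also applies to every smaller $\beta$. This proves \eqref{err}, with $c_0=c\,\Psi(\beta_0)/4$.

\emph{Moderate deviations.} Let $\beta=\delta\sqrt{n/V}\to\infty$. Fix $\eta>0$, and choose $r$ with $(1+\eta)\sqrt{1-2/r}>1$. Use \eqref{A2} with $x=(1+\eta)\beta$, so that $\log\alpha\sim-x^2/2$. Suppose that $p_e\le\epsilon=\exp(-(1+2\eta)^2\beta^2/2)$ for infinitely many $n$. Then $\epsilon/\alpha\to0$, and the right side of \eqref{main} is $(1+o(1))L\delta$. But $\mu/(L\delta)\to(1+\eta)\sqrt{1-2/r}>1$. This contradiction proves \eqref{md}.

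\emph{Bit errors.} Suppose instead that $R=C-\delta$, $\beta^2/\log n\to\infty$ and $p_b\le\epsilon$, with the same $\epsilon$, for codes that need not be lossless. Fano's inequality, applied to each bit, gives $\av{\E\tilde u_j}\le Kn\epsilon\log(1/\epsilon)$. It also gives \eqref{div} with $\delta+K\epsilon\log(1/\epsilon)$ in place of $\delta$, which suffices for Lemma \ref{L2}. So \eqref{basic} holds, and implies $\alpha\le Kn\epsilon\log(1/\epsilon)$. This is false for large $n$. \qed

\begin{lem}\label{L2}
Suppose $\limsup_t\mathsf D_t/(tn_c)\le\tilde\delta$, where $\tilde\delta\to0$ as $n\to\infty$. For either \eqref{A1} or \eqref{A2}, we have $\Et[N_j|\omega]\le0$. Moreover, $\Et[N_j|\omega]\le-(1-o(1))\mu$ outside events $\mathcal B_j$ that depend on $\omega$ and satisfy $\av{\Pb[\mathcal B_j]}=o(1)$.
\end{lem}
\begin{proof}
The variable $N_j$ is centered and nondecreasing in $\xi_j$, while the indicator of $\mathcal A$ is nonincreasing in $\xi_j$. Chebyshev's association inequality gives the first claim.

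Next we show that the code cannot make $v_j$ small. Let $v_j^0=n_c\sum_k(1-(1+s_k)^{-2})$, summed over the blocks of segment $j$. By \eqref{dec},
\[
v_j-v_j^0=2\sum_k\frac{g_k(\|X_k\|^2-n_cp_k)}{(1+s_k)^2}.
\]
For $\vartheta>0$, let $q'$ be the Gaussian density whose inverse variance in block $k$ is $(1+s_k)^{-1}+\vartheta(1+s_k)^{-2}$. From $\log(1+y)\ge y-y^2/2$,
\[
\E[\log(q_j'/q_j)\,|\,\omega]\ge\vartheta(v_j^0-v_j)/2-L\vartheta^2/2 .
\]
The divergence of the output law from $\prod_j\frac12(q_j+q_j')$ is nonnegative. Hence
\[
\av{\E\big[(\log(q_j'/q_j))^+\big]}\le L\tilde\delta+\log2 .
\]
By Jensen's inequality, $\av{\E[(v_j^0-v_j)^+]}\le L\vartheta+2(L\tilde\delta+1)/\vartheta$, which is $o(L)$ if $\vartheta\to0$ slowly. Also $\E|v_j^0-LV|=o(L)$. So $v_j\ge(1-o(1))LV$ outside events $\mathcal B_j$ as in the statement.

For one slot with input $X$, a Gaussian integral shows that the logarithmic moment generating function of the noise term in \eqref{dec} is
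\[
t\ell-\log(1+t\ell)+\frac{t^2g|X|^2}{(1+s)^2(1+t\ell)}.
\]
Summing over the slots gives, for all inputs and $|t|\le1/2$,
\[
\big|\log\E[e^{tN_j}|\omega]-t^2v_j/2\big|\le|t|^3v_j .
\]
So, uniformly outside $\mathcal B_j$, the variable $N_j/\sqrt{v_j}$ converges in law to $\xi$. Its variance is one, so in the quantile coupling its mean square distance from $\xi_j$ tends to zero. This settles \eqref{A1}.

The same estimate and the G\"artner--Ellis theorem \cite{dz} give $\log\Pb[N_j\le-y\sqrt{v_j}\,|\,\omega]\sim-y^2/2$ when $y\to\infty$ and $y=o(\sqrt n)$. Hence the quantile of $N_j$ at level $\Qf(y)$ is at most $-(1-o(1))y\sqrt{v_j}$. Taking $y=x/\sqrt r$ settles \eqref{A2}.
\end{proof}

The next proof uses gradient bounds for Gaussian mixtures, as does \cite{pv2}. The bound here needs no limit on the input energy.

\begin{lem}\label{L3}
Let $n\le rL\le4n$. Then $\Var[\tau_j|\omega]\le Kn$. If $\pi_j\le\Qf(x_\epsilon)$ with $x_\epsilon\ge1$, then
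\[
\E[(\tilde u_j-\log2)^+\,|\,\omega]\le K\big(\pi_j\sqrt n/x_\epsilon+e^{-n/2}\big).
\]
\end{lem}
\begin{proof}
For a probability vector $(a_i)$ and points $y_i$, let $\varphi(y)=-\log\sum_ia_ie^{-\|y-y_i\|^2}$. Let $(a_i')$ be the posterior weights at $y$. Then $\nabla\varphi=2\sum_ia_i'(y-y_i)$, and
\[
\sum_ia_i'\|y-y_i\|^2=\varphi(y)-\sum_ia_i'\log(a_i'/a_i)\le\varphi(y).
\]
Therefore $\|\nabla\varphi\|\le2\sqrt\varphi$.

Fix $\omega$, and let $z$ be the noise in segments $j,\dots,j'$. By \eqref{bayes}, each of $\tau_j$ and $\tilde u_j$ is a constant plus a difference of two functions of the form $\varphi$. In each, the true signal has prior weight at least $e^{-Kn}$, so $\varphi\le\|z\|^2+Kn$. The gradients of $\tau_j$ and $\tilde u_j$ in $z$ thus have norm at most $4\|z\|+K\sqrt n$. The Gaussian Poincar\'e inequality $\Var[f]\le\frac12\E\|\nabla f\|^2$ for $\mathcal{CN}(0,I)$ \cite{blm} gives the first claim.

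Let $D$ be the distance from $z$ to the set $\{\tilde u_j\le\log2\}$, which has probability at least $1-\pi_j$. The Gaussian isoperimetric inequality \cite{blm} gives
\[
\Pb[\sqrt2D>t]\le\Qf\big(\Qf^{-1}(\pi_j)+t\big)\le\pi_je^{-tx_\epsilon}.
\]
So $\E D$ and $\E D^2$ are at most $\pi_j/x_\epsilon$. Integrating the gradient along a shortest segment to that set,
\[
(\tilde u_j-\log2)^+\le K\sqrt n\,D+4D^2+4D\big(\|z\|-2\sqrt{rL}\big)^+ .
\]
Since $\Pb[\|z\|>\sqrt{rL}+t]\le e^{-t^2}$, the last factor has second moment at most $e^{-n}$. Take expectations and apply the Cauchy--Schwarz inequality to the last term.
\end{proof}

\section{Transmitter without CSIT}\label{appC}

\subsection{Achievability}
Use the code of Appendix \ref{appA} with $\hat a_k=a(k)$. As $p_k=P$, the encoder no longer uses the gains. Let
\[
\tilde N_k=n_c\big(\log(1+s_k)-C\big)+(\ell_k-\E\ell_k)\big(\|U_k\|^2-n_c\big)+N_k^0 .
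\]
These variables are i.i.d., centered and $K$-bounded, with variance $n_cV_0+o(1)$. Redefine $x_k'$ by
\[
\imath_k=n_cC+\tilde N_k+x_k'+(S_k-S_{k-1})/\lambda .
\]
In an active block $x_k'$ would vanish if $\kappa_k=1$ and $P'=P$, so it is $K\gamma$-bounded. Its conditional mean is that of $x_k$, which is $o(\delta)$. In a silent block it is $K$-bounded.

Form $T_t$ from $\tilde N_k$ instead of $N_k^0$, and add $4b/\lambda$ to $F_t$. Then \eqref{F} and \eqref{true} hold again, and there is no backlog. The rest of Appendix \ref{appA} applies with $V_0$ in place of $V$.

\subsection{Converse}
Since $p_b\le Kp_e$, it suffices to treat codes with $p_b\to0$. Remove the gains from $\sigma$ and $\omega$. Regard $(H_k,Y_k)$ as the output and $(H_k,Z_k)$ as the noise, and let $q$ give $H_k$ its true law. The inputs are still functions of $\omega$, so \eqref{id} and the periodic construction remain valid. The bit error argument of Appendix \ref{appB} then proves the result, once Lemma \ref{L2} is established for \eqref{A2} with $V_0$ in place of $V$.

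Given $\omega$, the variable $N_j$ is a sum of $h$ independent centered terms. A block of energy $e$ contributes the variance
\[
\psi(e)=\Var\big[n_c\log(1+s_1)+w_1(e-n_cP)\big]+n_c\E[\ell_1^2]+2e\,\E\Big[\frac{w_1}{1+s_1}\Big].
\]
For $U\sim\mathcal{CN}(0,I)$ we have $\E\psi(P\|U\|^2)=n_cV_0$. We claim that the empirical law of the block energies in a segment lies in any given weak neighborhood of the law of $P\|U\|^2$, outside events of average probability $o(1)$.

By Fano's inequality, as before, the divergence from $q$ is $o(1)$ per block. As $q$ is a product law, the divergence of a single segment is $o(h)$ on average. Let $f$ be a bounded function of one block's output. Under $q$, its empirical mean over a segment deviates from $\E_qf$ by a fixed amount with probability exponentially small in $h$. By the data processing inequality, the average probability of such a deviation under the code is $o(1)$. By Chebyshev's inequality, the same holds for the conditional mean of the empirical mean given $\omega$.

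Choose $g_0>0$ with $\Pb[g_1\ge g_0]>0$. For $0<a\le g_0/2$ take
\[
f=\mathbf 1\{g\ge g_0\}\,(1+t)^{n_c}e^{-t\|Y\|^2},\qquad t=a/(g-a).
\]
This function is bounded, and its mean for an input of energy $e$ is $\Pb[g_1\ge g_0]\,e^{-ae}$. So the empirical Laplace transform of the energies is close to that of $P\|U\|^2$ at any finite set of such $a$. A Laplace transform is determined by its values on an interval, and the claim follows from Helly's selection theorem.

Fix $\eta>0$. Since $\psi$ is continuous and nonnegative, there is $e_0$ such that the blocks of energy at most $e_0$ contribute variance at least $(1-\eta)LV_0$, outside events of average probability $o(1)$. Let $N_j'$ be the sum of their terms. These terms have uniformly bounded exponential moments. As in Lemma \ref{L2}, the quantile of $N_j'$ at level $\Qf(y)$ is at most $-(1-o(1))y\sqrt{(1-\eta)LV_0}$.

The mean of $N_j$ over its lowest $\Qf(y)$ fraction is at most its mean over any event of that probability. Choose the event on which $N_j'$ is in its own lowest such fraction. The remainder $N_j-N_j'$ is independent and centered, so it contributes nothing. Taking $y=x/\sqrt r$ and letting $\eta\to0$ gives the required form of Lemma \ref{L2}. \qed

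\end{document}
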